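# SHARP SEPARATION BOUNDS FOR NATIVE HYPERGRAPH PROPAGATION AND LOOPLESS CLIQUE EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability bounds for hypergraph convolutional networks (HGCNs) depend on the Lipschitz constant of propagation with respect to the hyperedge weights. A recent construction makes this constant $\Theta(\sqrt m)$ times larger for native propagation than for loopless clique expansion, where $m$ is the largest hyperedge cardinality. We determine how far this separation can be increased on connected simple hypergraphs with at least two hyperedges. Let $R$ bound the ratio of weights, $\Gamma$ the ratio of weighted degrees, and $\Delta$ the number of hyperedges at a node. If every weight may vary by a factor of two, the largest separation is $\Theta(\min\{mR,\sqrt{\Delta\min\{R,\Gamma\}}\})$, for $m\ge3$ and $R,\Delta,\Gamma$ above an absolute constant. The proof uses a sharp lower bound of order $1/(mw_{\max})$ on the sensitivity of every such hypergraph, where $w_{\max}$ is the largest weight. If the weight intervals may be arbitrarily narrow and $\Gamma\ge3$ is fixed, the largest separation in terms of $\Delta$ is $\Theta(\Delta^{3/4})$. Finally, for one-layer networks with smooth Lipschitz losses, we compare the worst-case generalization gaps caused by training the hyperedge weights, to first order in the step size. Their largest ratio is $\Theta(\Delta\min\{R,\Gamma\})$ in the same parameter range, and it can diverge while the operator separation stays bounded.

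## 1 INTRODUCTION

An HGCN can propagate features with the native operator of Zhou et al. (2006), or with the normalized adjacency matrix of a loopless clique expansion. When hyperedge weights are learned, the sensitivity of the chosen operator enters the stability analysis of stochastic gradient descent (SGD). Anonymous (2027, Theorem 1) showed that the two sensitivities differ by a factor $\Theta(\sqrt m)$ on a family with one hyperedge of size $m$ and $m-1$ light pair edges at a hub. In that family, hyperedge size, weight range and the number of edges at the hub grow together. The example therefore leaves open which parameter causes the separation, whether it can be larger, and whether it governs generalization.

We answer these questions with matching bounds. The main difficulty is to bound the sensitivity of the clique expansion from below, because changes in degrees can cancel changes in adjacency. Such cancellations do occur, and our constructions use them to exceed $\sqrt m$.

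**Contributions.** The following results hold for the hypergraphs and weight boxes of Section 3.

- **A universal sensitivity floor.** Both operators have Lipschitz constant $\Omega(1/(mw_{\max}))$, and this order is attained (Theorem 1).
- **Extremal operator separation.** Theorem 2 gives the joint dependence on all four parameters when each weight can vary by a factor of two. Theorem 3 gives the exponent $3/4$ for arbitrary boxes at bounded degree imbalance. Table 1 compares these results with the known example.
- **Extremal generalization separation.** Theorem 4 determines the largest ratio of the first-order generalization coefficients of the hyperedge-weight updates in one-layer networks. The operator ratio does not control it.

## 2 RELATED WORK

**Propagation and clique expansion.** The native operator underlies the networks of Feng et al. (2019). Reductions of hypergraph Laplacians and random walks to weighted graphs are well known (Agarwal et al., 2006; Chitra & Raphael, 2019), and Equation (2) below is an identity of this kind. Bu et al. (2026) compare hypergraph models with pairwise controls empirically. The closest work is Anonymous (2027). It introduced the ratio studied here and proved the only separation for it that we know. We take from it the idea of moving a hub's diagonal entry through many light hyperedges.

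**Stability and generalization.** Gama et al. (2020) and Kenlay et al. (2021) bound the effect of graph perturbations from above. Algorithmic stability (Hardt et al., 2016) has been applied to clean and adversarial graph learning (Verma & Zhang, 2019; Cao et al., 2025). The relation between the first-order generalization gap and gradient variance is also known (Roberts, 2021). Our contribution in Section 4.3 is the sharp comparison of that variance for the two operators.

## 3 PRELIMINARIES AND SENSITIVITY FRAMEWORK

### 3.1 HYPERGRAPHS AND PROPAGATION OPERATORS

Throughout, $\mathcal H=(\mathcal V,\mathcal E)$ is finite and connected and has at least two hyperedges. It is *simple*: its hyperedges are distinct sets of size at least two, although one may contain another. Write $\mathcal E_v$ for the hyperedges containing $v$. Unmarked norms are Euclidean or spectral. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

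For positive weights $w$, let $d_v^{HG}=\sum_{e\ni v}w_e$. The native operator is

$$\mathbf P^{HG}_{uv}=(d_u^{HG}d_v^{HG})^{-1/2}\sum_{e\ni u,v}\frac{w_e}{|e|}.$$

The loopless clique expansion has $A_{uv}=\sum_{e\ni u,v}w_e/|e|$ for $u\ne v$ and $A_{vv}=0$. With $d_v=\sum_uA_{uv}$ and $D=\operatorname{diag}(d_v)$, its operator is $\mathbf P^{CE}=D^{-1/2}AD^{-1/2}$.

### 3.2 WEIGHT DOMAINS AND THE SEPARATION RATIO

An *instance* is a hypergraph with a box $\mathcal B=\prod_e[w_e^-,w_e^+]$, where $0<w_e^-<w_e^+$. It is *wide* if $w_e^+\ge2w_e^-$ for all $e$. Put $w_{\min}=\min_ew_e^-$ and $w_{\max}=\max_ew_e^+$. The instance has *type* $(m,R,\Delta,\Gamma)$ if

$$|e|\le m,\qquad w_{\max}\le Rw_{\min},\qquad|\mathcal E_v|\le\Delta,\qquad d_u^{HG}(w)\le\Gamma d_v^{HG}(w')$$

for all $e,u,v$ and all $w,w'\in\mathcal B$. Following Anonymous (2027), define, for $\star\in\{HG,CE\}$,

$$C^\star=\sup_{w\ne w'\in\mathcal B}\frac{\|\mathbf P^\star(w)-\mathbf P^\star(w')\|}{\|w-w'\|_\infty},\qquad\kappa=\frac{C^{HG}}{C^{CE}}.$$

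Their Theorem 1 gives wide instances of type $(m,4m,m,8)$ with $\kappa\asymp\sqrt m$.

## 4 MAIN RESULTS

We first bound each sensitivity from below. We then determine the largest operator separation and compare it with the separation under SGD.

### 4.1 A UNIVERSAL SENSITIVITY FLOOR

**Theorem 1 (Sensitivity Floor).** *Every instance with hyperedges of size at most $m$ satisfies*

$$\frac1{mw_{\max}}\lesssim C^{CE}\lesssim C^{HG}\lesssim\frac1{w_{\min}}.$$

*For each $m\ge3$, some $m$-uniform hypergraph with box $[1,2]^{\mathcal E}$ has $C^{CE}\asymp C^{HG}\asymp1/m$.*

The first inequality is the substantial one, and Appendix B proves it. Simplicity is necessary: for two copies of a single hyperedge, both operators are constant.

### 4.2 EXTREMAL OPERATOR SEPARATION

**Theorem 2 (Separation on Wide Boxes).** *Every wide instance of type $(m,R,\Delta,\Gamma)$ satisfies*

$$\kappa\lesssim\min\Big\{mR,\ \sqrt{\Delta\min\{R,\Gamma\}}\Big\}.$$

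*There is an absolute constant $K_0$ such that, for all $m\ge3$ and $R,\Delta,\Gamma\ge K_0$, some wide instance of that type attains this order.*

Narrow boxes permit cancellations that cannot persist when each weight varies by a factor of two. This changes the exponent.

**Theorem 3 (Separation on Arbitrary Boxes).** *Every instance of type $(m,R,\Delta,\Gamma)$ satisfies $\kappa\le K_\Gamma\Delta^{3/4}$, where $K_\Gamma$ depends only on $\Gamma$. For each $\Delta\ge7$, some instance of type $(\Delta,2\Delta,\Delta,3)$ has $\kappa\gtrsim\Delta^{3/4}$.*

The proofs are in Appendices C and D.

Table 1: Largest separation when $\Gamma$ is a sufficiently large constant. The lower bound in the first row is the example of Anonymous (2027).

| Hyperedge size | $R$ | $\Delta$ | Boxes | Largest $\kappa$ |
|---|---|---|---|---|
| $\le m$ | $4m$ | $m$ | wide | $\Theta(\sqrt m)$ |
| $\le3$ | $4m$ | $m$ | wide | $\Theta(\sqrt m)$ |
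| $\le m$ | $4m$ | $m$ | arbitrary | $\Theta(m^{3/4})$ |
| $\le m$ | $K_0$ | unrestricted | wide | $\Theta(m)$ |
| $\le m$ | $4m$ | unrestricted | wide | $\Theta(m^2)$ |

**Remark 1 (Mechanism).** The known example is optimal among wide instances of its type, but pairs and triples already achieve its separation. Large hyperedges become useful when they overlap almost completely. They then form regions that attain the floor in Theorem 1, to which a sensitive hub can be attached.

### 4.3 EXTREMAL GENERALIZATION SEPARATION

Consider a one-layer network whose output at $v$ is row $v$ of $\mathbf P^\star(w)XW$. A *task* consists of features with $\|X\|\le1$, an initial pair $(W,w)$ with $\|W\|\le1$ and $w\in\mathcal B$, and a finitely supported distribution of labeled nodes. It also specifies a loss that is twice continuously differentiable and $1$-Lipschitz in the output.

Two-stream SGD draws one of $n$ independent training examples uniformly at each of $T$ steps. It updates $W$ with step size $\eta$ and $w$ with step size $\xi$, allowing any fixed weight decay on $w$. Let Gap be the absolute expected difference between population and empirical risk at the final iterate.

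**Lemma 1 (First-order gap).** *For a fixed task and fixed $T,n$, as $\eta,\xi\to0$,*

$$\mathrm{Gap}=\frac Tn(\eta V_W+\xi V_w)+O((\eta+\xi)^2).$$

*Here $V_W,V_w$ are the traces of the covariances of the two loss gradients at initialization. The remainder may depend on all the fixed quantities.*

Let $V^\star$ be the supremum of $V_w$ over tasks. It is the optimal first-order coefficient of $\xi T/n$ for the instance.

**Theorem 4 (Generalization Separation).** *Every instance of type $(m,R,\Delta,\Gamma)$ satisfies*

$$V^{CE}\lesssim V^{HG}\lesssim\Delta\min\{R,\Gamma\}\,V^{CE}.$$

*For all $R,\Delta,\Gamma\ge K_0$, the upper order is attained by a wide instance with $m=3$.*

Taking $R=\Gamma=K_0$ gives $V^{HG}/V^{CE}\asymp\Delta$, while $\kappa\asymp1$ by Theorem 1. Appendix E contains the proofs.

## 5 CONCLUSION

On wide boxes, the largest separation between native and loopless propagation is determined up to constants by four parameters. At bounded degree imbalance, its optimal exponent in $\Delta$ is $1/2$ for wide boxes and $3/4$ for arbitrary boxes. The exponent for the first-order generalization coefficient is $1$. We do not determine the joint four-parameter dependence on narrow boxes. The generalization comparison concerns one layer and small steps, and it does not cover structural attacks.

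## REFERENCES

Sameer Agarwal, Kristin Branson, and Serge Belongie. Higher order learning with graphs. In *ICML*, 2006.

Anonymous. Stability-based adversarial generalization bounds for hypergraph convolutional networks. Under review at *ICLR*, 2027.

Fanchen Bu, Fan Li, Geon Lee, Sunwoo Kim, Xiaoyang Wang, Renaud Lambiotte, and Kijung Shin. Do higher-order models win for higher-order reasons? Rethinking performance gains in hypergraph learning. arXiv:2610.07981, 2026.

Chang Cao, Han Li, Yulong Wang, Rui Wu, and Hong Chen. Adversarial training for graph convolutional networks: Stability and generalization analysis. In *IJCAI*, 2025.

Uthsav Chitra and Benjamin Raphael. Random walks on hypergraphs with edge-dependent vertex weights. In *ICML*, 2019.

Yifan Feng, Haoxuan You, Zizhao Zhang, Rongrong Ji, and Yue Gao. Hypergraph neural networks. In *AAAI*, 2019.

Fernando Gama, Joan Bruna, and Alejandro Ribeiro. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing*, 68, 2020.

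Moritz Hardt, Benjamin Recht, and Yoram Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

Henry Kenlay, Dorina Thanou, and Xiaowen Dong. Interpretable stability bounds for spectral graph filters. In *ICML*, 2021.

Daniel A. Roberts. SGD implicitly regularizes generalization error. arXiv:2104.04874, 2021.

Saurabh Verma and Zhi-Li Zhang. Stability and generalization of graph convolutional neural networks. In *KDD*, 2019.

Dengyong Zhou, Jiayuan Huang, and Bernhard Schölkopf. Learning with hypergraphs: Clustering, classification, and embedding. In *NeurIPS*, 2006.

## A TECHNICAL LEMMAS

### A.1 REDUCTION TO THE DIAGONAL

Write $\mathbf P=\mathbf P^{CE}$, $Q=D^{-1}A$ and $Q(v,Y)=\sum_{u\in Y}Q_{vu}$. The matrix $Q$ is stochastic, and $\|\mathbf P\|=1$. Set

$$c_e=\Big(1-\frac1{|e|}\Big)w_e,\qquad x_e=\frac1{|e|-1},\qquad\theta_v=\frac1{d_v}\sum_{e\ni v}c_ex_e.$$

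Then $d_v=\sum_{e\ni v}c_e$, $A_{uv}=\sum_{e\ni u,v}c_ex_e$ for $u\ne v$, and $Q_{vu}\le\theta_v\le1$.

Let $\partial_e=\partial/\partial c_e$ and $\partial_\delta=\sum_e\delta_e\partial_e$. For a set $F$ of hyperedges, let $\partial_F=\sum_{e\in F}\partial_e$. For $u\ne v$,

$$\sqrt{d_ud_v}\,(\partial_e\mathbf P)_{vu}=x_e\mathbf 1_{u,v\in e}-\tfrac12\mathbf 1_{v\in e}Q_{vu}-\tfrac12\mathbf 1_{u\in e}Q_{uv}.\tag{1}$$

Since $d_v^{HG}=(1+\theta_v)d_v$, putting $\Theta=\operatorname{diag}(\theta_v)$ gives

$$I-\mathbf P^{HG}=(I+\Theta)^{-1/2}(I-\mathbf P)(I+\Theta)^{-1/2},\qquad\partial_e\theta_v=\mathbf 1_{v\in e}\frac{x_e-\theta_v}{d_v}.\tag{2}$$

At a given weight vector, define

$$\Lambda^\star=\max_{\|\delta\|_\infty\le1}\|\partial_\delta\mathbf P^\star\|,\qquad G^\star=\max_v\max_{\|\delta\|\le1}\|(\partial_\delta\mathbf P^\star)_{v,:}\|.$$

We omit the superscript $CE$ on these two quantities. The box is convex and $w_e/2\le c_e\le w_e$, so $C^\star\le\max_{\mathcal B}\Lambda^\star\le2C^\star$. Averaging over independent signs $\delta_e$ gives

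$$\sum_e\|(\partial_e\mathbf P)y\|^2\le\Lambda^2\|y\|^2\qquad\text{for every }y.\tag{3}$$

**Lemma 2 (Diagonal reduction).** *At every weight vector,*

$$\Lambda^{HG}\asymp\Lambda+\max_v\|\nabla\theta_v\|_1\lesssim\frac1{\min_ew_e},\qquad G^{HG}\asymp G+\max_v\|\nabla\theta_v\|.$$

*Proof.* The product rule in (2), with $\|I-\mathbf P\|\le2$ and $0\le\theta_v\le1$, gives the upper comparisons. The identity $\mathbf P^{HG}_{vv}=\theta_v/(1+\theta_v)$ bounds derivatives of $\theta_v$ by four times those of $\mathbf P^{HG}_{vv}$. Solving (2) for $\mathbf P$ and differentiating then gives the lower comparisons. Finally, for $\|\delta\|_\infty\le1$ we have $|\partial_\delta\mathbf P|\le2\mathbf P/\min_ec_e$ entrywise, and $\|\nabla\theta_v\|_1\le|\mathcal E_v|/d_v\le1/\min_ec_e$. ∎

### A.2 HYPEREDGE SIZES AT ONE NODE

If $|\mathcal E_v|=1$, then $\theta_v$ is constant. So fix a point of $\mathcal B$ and a node $v$ with $k=|\mathcal E_v|\ge2$. Put $d_*=\max_ud_u$ and $h^2=\min\{k\Gamma,\Delta R\}\le\Delta\min\{R,\Gamma\}$. For $e\in\mathcal E_v$ and $u\ne v$, define

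$$\rho_e(u)=\sqrt{d_ud_v}\,(\partial_e\mathbf P)_{vu}=\mathbf 1_{u\in e}\big(x_e-\tfrac12Q_{uv}\big)-\tfrac12Q_{vu}.$$

**Lemma 3 (Size bound).** *We have*

$$\sum_{e\in\mathcal E_v}x_e^2\lesssim\frac{h^2d_v^2\Lambda^2}k,\qquad\max_{e\in\mathcal E_v}x_e\lesssim\frac{hd_vG}{\sqrt k}.$$

*Proof.* Ratios of degrees are at most $2\Gamma$, and $|\mathcal E_u|w_{\min}/2\le d_u\le\Delta w_{\max}$. Hence $kd_*/d_v\lesssim h^2$ and $d_v/d_u\lesssim h^2$. If $u$ lies in at least half of $\mathcal E_v$, then also $kd_v/d_u\lesssim h^2$. Set

$$\tau=\frac{hd_v}{\sqrt k},\qquad\mu_e=\|(\partial_e\mathbf P)_{v,:}\|,\qquad g=\frac1{\sqrt k}\max_u\sum_{e\in\mathcal E_v}|(\partial_e\mathbf P)_{vu}|.$$

Then $|\rho_e(u)|\lesssim\tau\mu_e$. We claim that all distinct $e,e'\in\mathcal E_v$ satisfy

$$x_e\lesssim\tau(\mu_e+\mu_{e'}+g).\tag{4}$$

Suppose first that there is a node $u\in e\setminus e'$. Then

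$$x_e=\rho_e(u)-\rho_{e'}(u)+\frac{d_v}{d_u}|\rho_{e'}(u)|.\tag{5}$$

The last term equals $d_v\sqrt{d_v/d_u}\,|(\partial_{e'}\mathbf P)_{vu}|$. If $u$ lies in at least half of $\mathcal E_v$, it is $O(\tau\mu_{e'})$. Otherwise at least $k/2$ members of $\mathcal E_v$ omit $u$, and they all have the same derivative at $(v,u)$. Then $|(\partial_{e'}\mathbf P)_{vu}|\le2g/\sqrt k$, and the term is $O(\tau g)$.

If instead $e\subsetneq e'$, the preceding case bounds $x_{e'}$. For any $u\in e\setminus\{v\}$ we have $x_e-x_{e'}=\rho_e(u)-\rho_{e'}(u)$. This proves (4).

Choose $e'$ as the successor of $e$ in a cyclic order on $\mathcal E_v$. Squaring and summing gives the first assertion, because $\sum\mu_e^2\le\Lambda^2$ by (3) and $g\le\Lambda/\sqrt k$. The second follows from $\mu_e,g\le G$. ∎

## B PROOF OF THEOREM 1

Lemma 2 gives the last two inequalities, and Appendix C.2 gives the example. For the first inequality, fix a weight vector and rescale it so that $\max_ew_e=1$. Suppose that $\Lambda\le\gamma^2/m$ for a sufficiently small absolute constant $\gamma$. We find a hyperedge carrying a constant share of the degree of each of its nodes, and then derive a contradiction.

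**Step 1: most hyperedges are nearly invariant.** Let $Z=\sum_ew_e=\sum_vd_v\theta_v$. Let $\phi=D^{1/2}\mathbf 1$, so that $\|\phi\|^2\le mZ$. Differentiating $\mathbf P\phi=\phi$ gives

$$(\partial_e\mathbf P)\phi=\tfrac12D^{-1/2}r^e,\qquad r^e:=\mathbf 1_e-Q^\top\mathbf 1_e.$$

For a standard Gaussian vector $\zeta$, take $\delta_e=\operatorname{sign}\langle\zeta,r^e\rangle$. Then $\frac12\sum_e|\langle\zeta,r^e\rangle|\le\Lambda\|D^{1/2}\zeta\|\|\phi\|$. Taking expectations gives the first bound below, and (3) gives the second:

$$\sum_e\|r^e\|\le3\gamma^2Z,\qquad\sum_e\|D^{-1/2}r^e\|^2\le4\gamma^4Z/m.$$

Call $e$ *quiet* if $\|r^e\|\le\gamma$ and $\|D^{-1/2}r^e\|^2\le\gamma^2/m$. Since $w_e\le1$, the other hyperedges have total $w$-weight at most $(3\gamma+4\gamma^2)Z$.

For a node set $Y$, put

$$\operatorname{out}(Y)=\sum_{v\in Y}Q(v,\mathcal V\setminus Y)=\langle\mathbf 1_Y,\mathbf 1_Y-Q^\top\mathbf 1_Y\rangle.$$

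A quiet hyperedge has $\operatorname{out}(e)\le\gamma|e|$. If $e,e'$ are quiet and $Y=e\setminus e'$, then $\mathbf 1_e-\mathbf 1_{e'}\le\mathbf 1_Y$, with equality on $Y$. Therefore

$$\operatorname{out}(Y)\le\langle\mathbf 1_Y,r^e-r^{e'}\rangle\le2\gamma|Y|.\tag{6}$$

**Step 2: few hyperedges contain a smaller nearly invariant set.** Call $e$ *split* if it contains a nonempty $Y$ with $|Y|\le7|e|/8$ and $\operatorname{out}(Y)\le2\gamma|Y|$. Call an incidence $(v,e)$ *extreme* if

$$\sum_{f\ni v,\ |f|\ge|e|}c_f\le32\gamma d_v.$$

Let $e$ be split by $Y$. At least half of the nodes $v\in Y$ have $Q(v,\mathcal V\setminus Y)\le4\gamma$. For each such node, $(v,e)$ is extreme, because $x_f|f\setminus Y|\ge1/8$ whenever $|f|\ge|e|$. Each also has $\theta_v\ge Q(v,Y)/|Y|\ge1/(2|Y|)$. Hence the sum of $\theta_v$ over the extreme incidences of $e$ is at least $1/4$.

At a fixed node $v$, the extreme hyperedges have total $c$-weight at most $32\gamma d_v$, as the definition applied to the smallest of them shows. Consequently,

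$$\sum_{e\text{ split}}w_e\le2\sum_{e\text{ split}}c_e\le8\sum_v32\gamma d_v\theta_v=256\gamma Z.$$

**Step 3: one hyperedge dominates a node.** Draw $e$ with probability $w_e/Z$, and then draw $v$ uniformly from $e$. Conditional on $v$, the probability of $e$ is $c_ex_e/(d_v\theta_v)$. Call $(v,e)$ *good* if $e$ is quiet and not split, $Q(v,e)\ge3/4$, and $x_e\ge\theta_v/4$.

By Steps 1 and 2 and Markov's inequality, the first three conditions fail with total probability $O(\gamma)$. The last fails with probability at most $1/4$. Thus there is a node $v$ at which the conditional probability of a good incidence exceeds $1/2$.

Only one hyperedge is good at $v$. Suppose there were two, named $e,e'$ so that $e\setminus e'\ne\emptyset$. Then $Q(v,e\cap e')\ge1/2$. Since $Q_{vv}=0$,

$$|e\cap e'|-1\ge\frac1{2\theta_v}\ge\frac{|e|-1}8.$$

So $|e\setminus e'|\le7|e|/8$, and (6) shows that $e$ is split, a contradiction.

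The unique good hyperedge $e$ therefore has $c_ex_e>d_v\theta_v/2$. Also $\theta_v\ge x_eQ(v,e)\ge3x_e/4$. Hence $c_e/d_v>3/8$.

**Step 4: it dominates all its nodes.** Let $\alpha=c_eD^{-1}\mathbf 1_e$, with mean $\bar\alpha$ on $e$. Keeping only the contribution of $e$ to the Laplacian quadratic form gives

$$c_e\sum_{u\in e}(\alpha_u-\bar\alpha)^2\le\alpha^\top(D-A)\alpha=c_e^2\langle D^{-1/2}\mathbf 1_e,D^{-1/2}r^e\rangle\le c_e^2\sqrt{\frac m{c_e}}\frac\gamma{\sqrt m}\le\gamma c_e.$$

Thus $c_e/d_u\ge3/8-\sqrt{2\gamma}\ge1/4$ for all $u\in e$. In particular, $d_u\le4$ on $e$.

**Step 5: contradiction.** For $Y\subseteq e$, the vector $y=D^{1/2}\mathbf 1_Y$ has $\|y\|^2\le4m$. By (1), every hyperedge $f$ satisfies

$$|y^\top(\partial_f\mathbf P)y|=\Big|\sum_{u\in Y\cap f}Q(u,\mathcal V\setminus Y)-x_f|f\cap Y||f\setminus Y|\Big|\le4\gamma^2.$$

Taking $Y=f=e$ gives $\operatorname{out}(e)\le4\gamma^2$. By connectedness, some other hyperedge $f$ meets $e$.

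If $f\not\subseteq e$, then $x_f|f\cap e||f\setminus e|\ge1$, and taking $Y=e$ gives $1\le8\gamma^2$. If $f\subsetneq e$, taking $Y=f$ gives

$$4\gamma^2\ge\operatorname{out}(f)\ge\tfrac14x_e|f||e\setminus f|\ge\tfrac14.$$

Both are impossible for small $\gamma$. Undoing the rescaling proves the theorem. ∎

## C PROOF OF THEOREM 2

### C.1 UPPER BOUND

Theorem 1 gives $\kappa\lesssim mR$. In the notation of Appendix A.2, Lemma 2 reduces the other bound to

$$\sum_{e\in\mathcal E_v}x_e+k\theta_v\lesssim hd_vC^{CE}.\tag{7}$$

Lemma 3 and Cauchy–Schwarz bound the sum. It remains to bound $\theta_v$.

Every point of a wide box lies in a sub-box $\prod_e[a_e,2a_e]$. Moving to its center changes $d_v$ and $\theta_v$ by bounded factors. We may therefore assume that $c+s$ is admissible whenever $|s_e|\le c_e/3$ for all $e$.

Let $\bar x=k^{-1}\sum_{e\in\mathcal E_v}x_e$ and $F=\{e\in\mathcal E_v:x_e\le2\bar x\}$, so $|F|\ge k/2$. For $u\ne v$, let $k_u$ count the members of $F$ containing $u$, and let $z_u\le2\bar xk_u$ be the sum of their values $x_e$. Define

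$$N_u=2d_ud_v\sum_{e\in F}\rho_e(u)=2z_ud_ud_v-A_{uv}(k_ud_v+|F|d_u).$$

Row $v$ of $\partial_F\mathbf P$ shows that $\sum_uN_u^2/(d_ud_v)^3\lesssim(C^{CE})^2$ throughout the box. Each $N_u$ is a quadratic polynomial in $c$, so

$$N_u(c+s)-N_u(c-s)=2\sum_fs_f\partial_fN_u(c).$$

Take $s_f=\pm c_f/3$ with independent signs. Degrees at $c\pm s$ are comparable to those at $c$, so averaging gives

$$\sum_f\sum_{u\ne v}\frac{c_f^2(\partial_fN_u)^2}{(d_ud_v)^3}\lesssim(C^{CE})^2.\tag{8}$$

Let $F'=\{f\in\mathcal E_v:x_f\ge8\bar x\}$. For $f\in F'$ and $u\in f\setminus\{v\}$ we have $2z_u\le x_fk_u/2$. Hence

$$\partial_fN_u=2z_u(d_u+d_v)-x_f(k_ud_v+|F|d_u)-A_{uv}(k_u+|F|)\le-\tfrac14x_fkd_u.$$

Substitution in (8) gives $\sum_{f\in F'}c_f^2x_f^2\lesssim(C^{CE})^2d_*d_v^3/k^2$. By Cauchy–Schwarz,

$$k\theta_v\le8k\bar x+\frac k{d_v}\sum_{f\in F'}c_fx_f\lesssim k\bar x+C^{CE}\sqrt{kd_*d_v}\lesssim hd_vC^{CE}.$$

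This proves (7). ∎

### C.2 MATCHING CONSTRUCTION

**Cores and hub.** Fix integers $b\ge2$ and $t,s\ge1$, and a number $0<\omega\le1$. A *core* consists of $t+1$ disjoint blocks of $b$ nodes. Its hyperedges are all sets $B\cup\{u\}$, where $B$ is a block and $u$ is a node of the core outside $B$. Their weights range over $[1,2]$.

Take $3s$ disjoint cores and mark one node in each. Join a new hub $v$ to the marked nodes by $s$ pairs and $s$ triples, using each marked node once. These weights range over $[\omega,2\omega]$. The instance is simple, connected and wide. Core nodes have degree and incidence count $\Theta(tb)$, and $d_v\asymp s\omega$.

**Loopless sensitivity.** Fix $\|\delta\|_\infty\le1$ and apply (1) at any point of the box.

- Nodes $u\ne u'$ of one block share exactly $tb$ hyperedges, all with $x_e=1/b$. Each lies in $O(t)$ further hyperedges. Thus $Q_{uu'}$ and $Q_{u'u}$ are $1/b+O(b^{-2})$. Each shared hyperedge contributes $O(b^{-2})$ to the right side of (1), and each further one contributes $O(1/b)$. Therefore $|(\partial_\delta\mathbf P)_{uu'}|\lesssim b^{-2}$.
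- Fix a core node $u$ and sum over core nodes $u'$ outside its block. Both $\sum_{u'}\sum_{e\ni u,u'}x_e$ and $\sum_{u'}A_{uu'}$ are $O(t)$. The $Q$-terms of (1), summed over $e$, are $O(A_{uu'})$. These entries of $\partial_\delta\mathbf P$ therefore have absolute sum $O(1/b)$.
- The hub row has at most $3s$ nonzero entries, each of size $O((s\omega tb)^{-1/2})$.

The norm of a symmetric matrix is at most its largest absolute row sum. Applying this to the core part and adding the hub row and column gives

$$C^{CE}\lesssim\frac1b+\frac1{\sqrt{\omega tb}}.$$

The first two estimates also apply to a single core. With $b=m-1$, that core is $m$-uniform, so $\Theta$ is constant and $C^{HG}\asymp C^{CE}\lesssim1/m$. This is the example in Theorem 1.

**Native sensitivity.** At the hub, $|1-\theta_v|+|\frac12-\theta_v|\ge\frac12$. By (2), $\|\nabla\theta_v\|_1\ge s/(2d_v)\gtrsim1/\omega$. Lemma 2 now gives

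$$\kappa\gtrsim\min\{b/\omega,\sqrt{tb/\omega}\}.\tag{9}$$

**Parameters.** Let $(R',\Delta',\Gamma')=(R,\Delta,\Gamma)/K_0$, and set

$$M=\min\{R',\Gamma'\},\qquad\omega^{-1}=\min\{R',\Delta'M\},\qquad J=\omega\Delta'M\in[1,\Delta'].$$

Choose $s=\lceil\Delta'\rceil$, $b=\min\{m-1,\lceil J\rceil+1\}$ and $t=\lceil J/b\rceil$. Then $tb\asymp J$ and $s\omega\asymp J/M$. The weight ratio, incidence counts and degree imbalance are $O(R')$, $O(\Delta')$ and $O(\Gamma')$. For large enough $K_0$, the instance has the required type. Since $J/\omega=\Delta'M$, Equation (9) gives $\kappa\gtrsim\min\{mR',\sqrt{\Delta'M}\}$. ∎

## D PROOF OF THEOREM 3

### D.1 UPPER BOUND

Constants in this subsection may depend on $\Gamma$. Use the notation of Appendix A.2, and rescale the weights so that $d_v=1$. All degrees are then $\Theta(1)$. Lemma 3 and (3) give

$$\sum_{e\in\mathcal E_v}x_e^2\lesssim\Lambda^2,\qquad\sum_{e\in\mathcal E_v}\|\rho_e\|^2\lesssim\Lambda^2.\tag{10}$$

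Thus $\|\nabla\theta_v\|_1\lesssim\sqrt k\Lambda+k\theta_v$. By Lemma 2, it suffices to prove $\theta_v\lesssim\Lambda k^{-1/4}$. For $k<4$ this follows from (10), so assume $k\ge4$. Let $\hat x$ be a median of the values $x_e$, $e\in\mathcal E_v$.

**Step 1: $\hat x\lesssim\Lambda^2/k$.** Fix a small $\epsilon>0$ depending only on $\Gamma$, and let

$$F=\{e\in\mathcal E_v:x_e\ge\hat x,\ \|\rho_e\|^2\le\epsilon x_e\}.$$

If $|F|\le k/4$, at least $k/4$ hyperedges have $\|\rho_e\|^2>\epsilon\hat x$, and (10) proves the claim. Otherwise let $e_0$ be a smallest member of $F$ and put $L=|e_0|-1$. Then $\hat x\le x_e\le1/L$ and $\|\rho_e\|^2\le\epsilon/L$ on $F$. In the estimates that display $\epsilon$, the implied constants are independent of it.

For $e\in F$, squaring and summing (5) over $e_0\setminus e$ gives $|e_0\setminus e|\lesssim\epsilon L$. Hence $(e\cap e_0)\setminus\{v\}$ has at least $L/2$ nodes. On these nodes, $\rho_{e_0}-\rho_e=1/L-x_e$, so $1-Lx_e\lesssim\sqrt\epsilon$. It follows that $|e\triangle e_0|\lesssim\sqrt\epsilon L$.

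Let $U$ be the set of nodes lying in at least half of $F$. Each node of $U\triangle e_0$ belongs to $e\triangle e_0$ for at least half of the $e\in F$. Thus

$$|U|\lesssim L,\qquad|U\triangle e|\lesssim\sqrt\epsilon L\quad(e\in F).$$

For $u\in U$ and $z\ne u$, summing (1) over $F$ gives

$$Q_{uz}\le\frac2L+O\Big(\frac{|(\partial_F\mathbf P)_{uz}|}k\Big).$$

If $\sqrt L\Lambda\ge k$, then $\hat x\le1/L\le\Lambda^2/k^2$ and the claim holds. Otherwise Cauchy–Schwarz gives, for every $e'\in F$ and every $z$,

$$\sum_{u\in U\setminus e'}Q_{uz}\lesssim\sqrt\epsilon+\epsilon^{1/4}\sqrt L\Lambda/k\lesssim\epsilon^{1/4}.$$

Form $\lfloor|F|/2\rfloor\gtrsim k$ disjoint pairs from $F$. Order each pair $(e,e')$ so that there is a node $z\in e\setminus e'$. For $y=D^{1/2}\mathbf 1_U$, Equation (1) yields

$$\sqrt{d_z}\big((\partial_e\mathbf P-\partial_{e'}\mathbf P)y\big)_z\ge x_e|(U\cap e)\setminus\{z\}|-\frac12-\frac12\sum_{u\in U\setminus e'}Q_{uz}\ge\frac12-O(\epsilon^{1/4})\ge\frac14.$$

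Each pair therefore contributes $\Omega(1)$ to the left side of (3). Hence $k\lesssim\Lambda^2L$, which proves the claim.

**Step 2: from the median to the weighted mean.** Let $\bar\rho$ be the average of $\rho_e$ over the hyperedges at $v$ with $x_e\le\hat x$. There are at least $k/2$ of them, so $\|\bar\rho\|\lesssim\Lambda/k$. The definition of $\rho_e$ gives $Q_{vu}\le2\hat x+2|\bar\rho(u)|$.

The hyperedges with $x_f\ge\theta_v/2$ contribute at least half of $\theta_v=\sum_{f\ni v}c_fx_f$. By (10), there are $O(\Lambda^2/\theta_v^2)$ of them. Choose a node other than $v$ from each, and let $Y$ be the set of chosen nodes. Then

$$\frac{\theta_v}2\le Q(v,Y)\le2\hat x|Y|+2\sqrt{|Y|}\,\|\bar\rho\|\lesssim\frac{\Lambda^4}{k\theta_v^2}+\frac{\Lambda^2}{k\theta_v}.$$

So $\theta_v^3\lesssim\Lambda^4/k$ or $\theta_v^2\lesssim\Lambda^2/k$. Since $\theta_v\le1$, either implies $\theta_v\lesssim\Lambda k^{-1/4}$. ∎

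### D.2 MATCHING CONSTRUCTION

Let $L\ge2$ be the largest integer with $L^2+L+1\le\Delta$. Take a hub $v$ and disjoint sets $U,Y$ of $L$ and $L^2$ further nodes. Put $K=U\cup\{v\}$, and use the following hyperedges.

| Hyperedge $e$ | $c_e$ |
|---|---|
| $K\cup\{z\}$, for $z\in Y$ | $1/L^2$ |
| $\{v,u\}$, for $u\in U$ | $1/(L+1)$ |
| $U$ | $(L-1)/(L+1)$ |
| $Y\cup\{a\}$, for $a\in K$ | $1/(L+1)$ |
| $Y$ | $1$ |

For distinct $a,a'\in K$ and distinct $z,z'\in Y$, direct summation gives

$$d_a=2,\quad d_z=2+L^{-2},\quad Q_{aa'}=\frac1{L+1},\quad A_{az}=\frac2{L^2(L+1)},\quad Q_{zz'}=L^{-2}+O(L^{-4}).$$

By (1), each hyperedge $K\cup\{z\}$ has derivative exactly zero on $K\times K$. Each hyperedge $Y\cup\{a\}$ has derivative $O(L^{-4})$ on $Y\times Y$. For $\|\delta\|_\infty\le1$, the entries of $\partial_\delta\mathbf P$ are therefore bounded as follows.

- On $\{v\}\times U$ they are $O(1)$: one pair contributes $O(1)$, and $O(L)$ hyperedges contribute $O(1/L)$ each.
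- On $U\times U$ they are $O(1/L)$, since only $O(1)$ hyperedges contribute.
- On $K\times Y$ they are $O(1/L)$: the $x_e$-terms total $O(1/L)$, and there are $O(L^2)$ further terms of size $O(L^{-3})$.
- On $Y\times Y$ they are $O(L^{-2})$.

The Frobenius norm now gives $\Lambda\lesssim\sqrt L$. On the other hand, $\theta_v\ge1/2$, and the $L^2$ hyperedges $K\cup\{z\}$ have $x_e\le1/3$. Thus $\|\nabla\theta_v\|_1\ge L^2/12$.

By Lemma 2 and continuity, a sufficiently small box around this point has $\kappa\gtrsim L^{3/2}\asymp\Delta^{3/4}$. Hyperedge sizes and incidence counts are at most $L^2+L+1$. At the center, the weights $w_e$ lie in $[L^{-2},4/3]$ and the native degrees lie in $[2,9/2]$. A small box therefore has type $(\Delta,2\Delta,\Delta,3)$. ∎

## E PROOFS OF THE GENERALIZATION RESULTS

**Proof of Lemma 1.** Let $\psi=(W,w)$, and let $B$ multiply its two blocks by $\eta$ and $\xi$. Write $\ell_i$ for the loss of example $i$, and $\mathcal R,\mathcal R_{\rm emp}$ for the two risks. Smoothness and finite support give, uniformly over samples and sampled indices,

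$$\psi_{T+1}-\psi_1=-B\sum_{t=1}^T\nabla\ell_{i_t}(\psi_1)+q+O((\eta+\xi)^2),$$

where $q=O(\xi)$ is a deterministic weight-decay term. At $\psi_1$, both $\mathcal R-\mathcal R_{\rm emp}$ and its gradient have mean zero. By Taylor expansion, the expected risk difference is, up to $O((\eta+\xi)^2)$,

$$T\,\mathbb E\langle\nabla\mathcal R_{\rm emp}-\nabla\mathcal R,\ B\nabla\mathcal R_{\rm emp}\rangle=\frac Tn(\eta V_W+\xi V_w).\qquad∎$$

**Proof of Theorem 4.** We first show that $V^\star\asymp\max_{\mathcal B}(G^\star)^2$. The chain rule bounds every loss gradient in $w$ by $G^\star$, which gives one direction. For the other, choose a node $v$ and a unit vector $X$ for which the gradient of $(\mathbf P^\star X)_v$ in $c$ has norm $G^\star$. Use $X$ as the single feature column and set $W=1$. Put all examples at $v$, with uniform labels $y=\pm1$ and loss $-y\hat y$. The loss gradient has mean zero, and its norm in the coordinates $w$ is at least $G^\star/2$.

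By (2) and Lemma 3,

$$\|\nabla\theta_v\|\le\frac{\sqrt k}{d_v}\max_{e\in\mathcal E_v}x_e\lesssim hG.$$

Lemma 2 therefore gives $G\lesssim G^{HG}\lesssim\sqrt{\Delta\min\{R,\Gamma\}}\,G$ at every point of the box. This proves both inequalities.

For attainment, take the hub and the parameters $s,\omega,J,M$ of Appendix C.2. Replace each core by a complete graph on $t+1$ nodes, where now $t=\lceil J\rceil$, with weights in $[1,2]$. This wide instance has type $(3,R,\Delta,\Gamma)$. At the hub, $\|\nabla\theta_v\|\gtrsim1/(\omega\sqrt s)$, so $V^{HG}\gtrsim1/(\omega^2s)$.

Adjacent nodes $u,u'$ share exactly one hyperedge $e(u,u')$. They satisfy $Q_{uu'}\lesssim1/|\mathcal E_u|$ and $d_ud_{u'}\gtrsim s\omega t$, the latter because $s\omega\lesssim t$. For $\|\delta\|\le1$, put $\sigma_u=\sum_{e\ni u}\delta_e^2$, so that $\sum_u\sigma_u\le3$. Equation (1) and Cauchy–Schwarz give

$$d_ud_{u'}(\partial_\delta\mathbf P)_{uu'}^2\lesssim\delta_{e(u,u')}^2+\frac{\sigma_u}{|\mathcal E_u|}+\frac{\sigma_{u'}}{|\mathcal E_{u'}|}.$$

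The right side sums to $O(1)$ over the at most $2|\mathcal E_u|$ neighbors of $u$. Hence $V^{CE}\lesssim1/(s\omega t)$, and

$$\frac{V^{HG}}{V^{CE}}\gtrsim\frac t\omega\ge\Delta'M\asymp\Delta\min\{R,\Gamma\}.\qquad∎$$
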